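# Reversing the Analytical Update Rule for Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the analytical policy update rule of Li, Clavette and He (2022) can be undone. The rule multiplies a policy by $\exp(cA_\pi/\sup|A_\pi|)$ and renormalizes, with $c=(1-\gamma)^3/\gamma^2$. For a general $c>0$, we prove that this map is a bijection on the policies of every Markov decision process with discount $\gamma$ if and only if $c\le1-\gamma$. The published rule is therefore always reversible exactly when $\gamma\ge1/2$. Above the threshold, a continuum of policies can share one update. If $\sup|A_\pi|$ is recorded, the largest constant that works for all discounts is $c=1$. We also show that one soft Bellman equation approximately undoes a run of any length. For the published rule, its worst-case error in the action odds is a factor $2^{(1+o(1))(1-\gamma)}$ as $\gamma\to1$. In finite problems, a change of coordinates turns the reversible rule into exponential weights with fixed rewards.

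## 1. Introduction

Trust-region methods improve a policy by maximizing a surrogate objective minus a divergence penalty (Schulman et al., 2015). Li, Clavette and He (2022) solve such a problem in closed form and obtain
$$\pi_{\rm new}\propto\pi\, e^{A_\pi/C_\pi},\qquad C_\pi=\frac{\gamma^2}{(1-\gamma)^3}\sup_{s,a}|A_\pi(s,a)|.$$
The rule involves no parameterization, state distribution or tunable step size. Each Markov decision process (MDP) thus comes with one specific map from its policies to themselves.

In this paper, we ask whether that map can be inverted. Is every policy the update of exactly one policy? If so, can a long run be undone without retracing its steps? These questions also bear on what the large coefficient $C_\pi$ achieves, since monotonic improvement alone holds for every positive coefficient.

Dividing by the exponential factor does not answer them, because the factor depends on the unknown old policy in two ways. The advantage is evaluated under that policy, which leads to a Boltzmann fixed-point equation that can have several solutions. The step size depends on it as well: a worse policy may take a longer step and land where a better one does.

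We control both effects with one comparison inequality, and give examples showing that the resulting thresholds are exact. For the published coefficient the threshold is $\gamma\ge1/2$. This happens to be the range that Li et al. assume for an unrelated reason.

Our contributions are: (1) the exact threshold for reversibility, on general state and action spaces; (2) the exact horizon-free threshold when the coefficient is recorded; (3) a formula that approximately undoes a whole run, with asymptotically matching error bounds; (4) an exact description of all forward and backward iterates in finite MDPs.

## 2. Related Work

With a prescribed step size, the exponential update is the tabular natural policy gradient method (Kakade, 2001). Agarwal et al. (2021) proved monotonic improvement and an $O(1/k)$ rate. Their argument bounds the log-normalizers of the update by value increments, an idea that we refine in Lemma B.2. Liu et al. (2024) proved linear convergence for every constant step size, and Li and Wei (2026) proved convergence of the policies for a broad class of mirror maps. These results describe where a run ends. They do not address recovering its start.

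Invertibility has been studied for other optimization methods. Lee et al. (2019) and Panageas et al. (2019) show that gradient, mirror descent and multiplicative weights steps are local diffeomorphisms when the step is small enough. Maclaurin et al. (2015) reverse momentum methods to compute hypergradients. Small-step arguments give sufficient conditions through a Lipschitz constant, which here grows like $1/(1-\gamma)$. They yield neither an exact threshold nor a horizon-free one. Jacq et al. (2019) treat a different inverse problem, recovering the reward from consecutive policies.

The closest work is that of Müller and Cayci (2024). They show that, in finite MDPs, the continuous-time natural gradient flow passes exactly through the entropy-regularized optimal policies. It follows that the flow can be reversed by a soft Bellman equation. In discrete time, Hu et al. (2022) bound by $O(\log k)$ the KL divergence between the maximum-entropy optimal policy and actor-critic iterates. Theorem 4.3 determines how much of the continuous-time identity survives finite steps, uniformly over time and over MDPs. Its starting point, unrolling the updates into a sum of action values, is standard (Vieillard et al., 2020).

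## 3. Preliminaries

### 3.1 Markov Decision Process

An MDP has measurable state and action spaces, a transition kernel $P$, a bounded reward $r$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Policies are Markov kernels. Functions of states and actions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. We write $\mathbb E_\pi f$ for the function $s\mapsto\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$.

For a state function $W$, let $PW(s,a)$ be its expectation at the next state. Define $P_\pi W=\mathbb E_\pi PW$ and
$$DW(s,a)=\gamma PW(s,a)-W(s).$$
Let $V_\pi$ and $Q_\pi$ be the value functions. The advantage is $A_\pi=r+DV_\pi$, and we set $\epsilon_\pi=\|A_\pi\|$. Uniqueness in the Bellman equation gives, for every real $\eta$,
$$\mathbb E_\pi[\eta r+DW]=0\quad\Longrightarrow\quad \eta r+DW=\eta A_\pi. \tag{1}$$
The performance difference identity (Kakade and Langford, 2002) reads
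$$V_\mu-V_\pi=(I-\gamma P_\mu)^{-1}\mathbb E_\mu A_\pi. \tag{2}$$
It implies $\|V_\mu-V_\pi\|\le H\epsilon_\pi$, and hence $\epsilon_\mu\le2H\epsilon_\pi$. We exclude the trivial MDPs in which all advantages vanish. Each remaining MDP has constants with
$$0<\underline\epsilon\le\epsilon_\pi\le\overline\epsilon<\infty\quad\text{for all }\pi. \tag{3}$$

### 3.2 The Analytical Update Rule

For $c>0$, define
$$T_c\pi=\pi\cdot\frac{e^{\alpha_\pi}}{\mathbb E_\pi e^{\alpha_\pi}},\qquad \alpha_\pi=\frac{cA_\pi}{\epsilon_\pi}.$$
Theorem 4.2 of Li et al. (2022) uses $c=(1-\gamma)^3/\gamma^2$. We call this the *published rule*. Along a run $\pi_k=T_c^k\pi_0$, we write
$$\eta_k=c/\epsilon_{\pi_k},\qquad t_k=\eta_0+\dots+\eta_{k-1}.$$

### 3.3 Soft-Optimal Policies

Given a policy $\pi$ and a function $f(s,a)$, the operator $U\mapsto\log\mathbb E_\pi e^{f+\gamma PU}$ is a monotone $\gamma$-contraction. Its fixed point $U$, the *soft value*, defines the policy
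$$G_f\pi=\pi\, e^{f+DU}.$$
This is the optimal policy for reward $f$ with a per-step KL penalty toward $\pi$ (Geist et al., 2019). Since the fixed point is unique, any policy of the form $\pi e^{f+DW}$ equals $G_f\pi$. Consequently,
$$G_fG_{f'}=G_{f+f'},\qquad G_{f+DW}=G_f. \tag{4}$$

We compare policies by their largest discrepancy in log-odds:
$$d(\pi,\mu)=\sup_{s,a,a'}\left[\log\frac{\pi}{\mu}(a|s)-\log\frac{\pi}{\mu}(a'|s)\right].$$
For general action spaces, the suprema over actions are essential suprema. If $d(\pi,\mu)\le\Delta$, then $e^{-\Delta}\le\pi/\mu\le e^\Delta$.

## 4. Reversibility of the Analytical Update Rule

Our main result identifies the constants for which one update loses no information.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and $c>0$.*

*(i) If $c\le1-\gamma$, then $T_c$ is a bijection on the policies of every MDP with discount $\gamma$. The preimage of $\pi'$ is proportional to $\pi'e^{-\alpha}$, where $\alpha$ is the unique function satisfying*
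$$\alpha=\eta r+DW\ \text{ for some }\eta>0\text{ and }W,\qquad \mathbb E_{\pi'}[\alpha e^{-\alpha}]=0,\qquad\|\alpha\|=c. \tag{5}$$

*(ii) If $c>1-\gamma$, there is an MDP with two states and three actions in which two distinct, strictly positive policies have the same update. There is also an MDP in which a continuum of policies have the same update.*

*In particular, the published rule is a bijection for every MDP with discount $\gamma$ if and only if $\gamma\ge1/2$.*

*Proof.* Parts (i) and (ii) are proved in Appendix A. Given two solutions of (5), we rescale one to the step size of the other and bound the difference by a discounted sum of variances. The last claim holds because $(1-\gamma)^3/\gamma^2\le1-\gamma$ is equivalent to $1-\gamma\le\gamma$. ∎

The dependence on the horizon comes from not knowing the step size. Recording one number removes it.

**Theorem 4.2.** *If $c\le1$, then in every MDP the pair $(T_c\pi,\epsilon_\pi)$ determines $\pi$. If $c>1$, this fails for every $\gamma$ sufficiently close to $1$, in an MDP with two states and two actions.*

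*Proof.* See Appendix A. The first claim is the comparison argument with equal step sizes. ∎

Next, we undo an entire run using only the MDP, the final policy and the scalar $t_k$. The estimate of $\pi_0$ is $G_{-t_kr}\pi_k$, the soft-optimal policy for the negated reward.

**Theorem 4.3.** *Let $\Delta(c,\gamma)$ be the supremum of $d(\pi_0,G_{-t_kr}\pi_k)$ over all MDPs with discount $\gamma$, all $\pi_0$ and all $k\ge0$. For every $c>0$,*
$$\frac{\gamma^2c\log2}{(1-\gamma)^2}\ \le\ \Delta(c,\gamma)\ \le\ \frac{\gamma c}{(1-\gamma)^2}\min\{2,\ (1+c)^2\log2\}.$$
*The same bounds hold for the supremum of $d(\pi_k,G_{t_kr}\pi_0)$. Both lower bounds hold already over finite deterministic MDPs.*

*Proof.* See Appendix B. The iterate $\pi_k$ is exactly soft-optimal for $t_kr$ minus a state penalty, and the normalization by $\epsilon_\pi$ bounds that penalty for all $k$. For the lower bound, we build a tree in which the penalty is large at every level. ∎

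For the published rule, these bounds become
$$(1-\gamma)\log2\ \le\ \Delta\ \le\ \frac{(1+c)^2}{\gamma}(1-\gamma)\log2 .$$
At $\gamma=0.99$, every initial action probability is recovered with relative error below $0.71\%$, however many updates were made.

Finally, reversibility yields an exact description of the dynamics. Let $A^*$ be the optimal advantage and put $\alpha^*=cA^*/\|A^*\|$. Let $B$ be the exponential weights update with these fixed rewards, so that $B^k\pi\propto\pi e^{k\alpha^*}$.

**Theorem 4.4.** *In a finite MDP with $c\le1-\gamma$, there is a homeomorphism $\Omega$ of the set of strictly positive policies such that*
$$T_c^k=\Omega^{-1}B^k\,\Omega\qquad\text{for all }k\in\mathbb Z .$$
*Moreover, for distinct strictly positive policies $\pi$ and $\mu$,*
$$\lim_{k\to\infty}d(T_c^k\pi,T_c^k\mu)=d(\Omega\pi,\Omega\mu)>0.$$

*Proof.* See Appendix C. We take $\Omega=\lim_k B^{-k}T_c^k$, as in the classical construction of Fatou coordinates (Milnor, 2006). Theorem 4.1 makes these coordinates global. ∎

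Thus distinct runs do not merge in log-odds even asymptotically. By Theorem 4.1(ii), the range of $c$ in Theorem 4.4 cannot be enlarged.

## 5. Connections with Prior Work

### 5.1 Trust Region Policy Optimization

Applying the penalty coefficient of Schulman et al. (2015) to the expected KL divergence corresponds to $c=(1-\gamma)/(4\gamma)$. By Theorem 4.1, that update is always reversible exactly when $\gamma\ge1/4$. However, Theorem 4.3 gives $\Delta\ge\gamma H(\log2)/4$, which exceeds $17$ at $\gamma=0.99$. So a TRPO-sized step can be undone one update at a time, while the one-shot formula can be badly wrong. As $\gamma\to1$, the worst-case error of that formula vanishes if and only if $c=o((1-\gamma)^2)$. The published rule satisfies this condition.

### 5.2 Boltzmann Backups and Risk-Sensitive Evaluation

With $V=W/\eta$ and $Q=r+\gamma PV$, the middle condition in (5) is
$$V=\mathbb E_{\pi'}[Qe^{-\eta Q}]\big/\mathbb E_{\pi'}[e^{-\eta Q}].$$
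Up to the sign of the reward, this is the Boltzmann backup, which can have several fixed points (Asadi and Littman, 2017). Written as in (5), it applies the utility $xe^{-x}$ to a Bellman error, as in risk-sensitive evaluation (Mihatsch and Neuneier, 2002; Shen et al., 2014). Our existence proof borrows the contraction used in that literature.

### 5.3 Soft Actor-Critic

Li et al. relate a single update to a soft actor-critic step (Haarnoja et al., 2018) with the sign of the entropy term reversed. Theorem 4.3 gives a relation for whole runs. For finite actions and uniform $\pi_0$, the policy $G_{tr}\pi_0$ is optimal for the maximum-entropy objective at temperature $1/t$. The published rule stays within $d$-distance $(1+o(1))(1-\gamma)\log2$ of these policies as the temperature falls to zero.

## 6. Limitations and Discussions

### 6.1 Exact Quantities

The results assume exact advantages and a known MDP. Late in a run, much of the information about $\pi_0$ lies in ratios of very small probabilities, so reversal requires accurate log-probabilities. We make no claim for sampled updates or function approximation.

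### 6.2 The Whole-Run Bound

The two sides of Theorem 4.3 differ by a factor of at most $(1+c)^2/\gamma$, and we do not determine $\Delta$ exactly at a fixed discount. The lower bound uses large MDPs and highly nonuniform initial policies. The error may be smaller for a uniform start with few actions.

### 6.3 The Condition $\gamma\ge1/2$

Li et al. need this condition for an auxiliary series inequality, their Lemma A.5. Our proofs use neither that lemma nor their surrogate bound. We know of no structural reason why the two ranges agree.

## 7. Conclusion

The normalized exponential update is reversible in every MDP exactly when $c\le1-\gamma$. With the coefficient recorded, it can be undone at every discount for $c\le1$. The published constant is small enough for a stronger property: one soft Bellman equation undoes any number of updates, with an error that vanishes as $\gamma\to1$.

## Appendix A. Proof of the Reversibility Thresholds

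We first identify preimages with solutions of (5). We then compare two solutions, prove existence, and give the counterexamples. Throughout, $g(x)=xe^{-x}$, which is strictly increasing on $(-\infty,1]$.

**Lemma A.1.** *$T_c\pi=\pi'$ if and only if $\pi=\pi'e^{-\alpha}/\mathbb E_{\pi'}e^{-\alpha}$ for a solution $\alpha$ of (5). In that case $\alpha=\alpha_\pi$ and $\eta=c/\epsilon_\pi$.*

*Proof.* If $T_c\pi=\pi'$, then $\pi\propto\pi'e^{-\alpha_\pi}$, and $\mathbb E_\pi\alpha_\pi=0$ gives (5). Conversely, (5) gives $\mathbb E_\pi\alpha=0$, so $\alpha=\eta A_\pi$ by (1). Then $\|\alpha\|=c$ forces $\eta=c/\epsilon_\pi$, and hence $T_c\pi=\pi'$. ∎

**Lemma A.2.** *Let $h$ be strictly increasing and Lipschitz on an interval containing the values of $f_1(s,a)$ and $f_2(s,a)$. If $\mathbb E_{\pi'}h(f_1)=\mathbb E_{\pi'}h(f_2)$, then $\mathbb E_\mu[f_1-f_2]=0$ for some policy $\mu$.*

*Proof.* Let $w=(h(f_1)-h(f_2))/(f_1-f_2)$, with $w=1$ where $f_1=f_2$. This function is positive and bounded. Take $\mu=\pi'w/\mathbb E_{\pi'}w$. ∎

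**Lemma A.3.** *For $i=1,2$, let $\alpha_i=\eta_ir+DW_i$ satisfy $\mathbb E_{\pi'}g(\alpha_i)=0$ and $\|\alpha_i\|\le c\le1$. Suppose $0<\eta_1\le\eta_2$, and put $\lambda=\eta_1/\eta_2$. Then*
$$\|\alpha_1-\lambda\alpha_2\|\le H\lambda(1-\lambda)c^2.$$

*Proof.* At each state, define
$$M(x)=\frac{\mathbb E_{\pi'}[\alpha_2e^{-x\alpha_2}]}{\mathbb E_{\pi'}[e^{-x\alpha_2}]}.$$
We have $M(1)=0$. Also, $-M'(x)$ is the variance of $\alpha_2$ under a tilted distribution, so it lies in $[0,c^2]$. The state function $z=\lambda M(\lambda)$ therefore satisfies
$$0\le z\le\lambda(1-\lambda)c^2 .$$
By the definition of $z$,
$$\mathbb E_{\pi'}g(\lambda\alpha_2-z)=e^z\,\mathbb E_{\pi'}\big[(\lambda\alpha_2-z)e^{-\lambda\alpha_2}\big]=0.$$

Both $\alpha_1$ and $\lambda\alpha_2-z$ are at most $1$. Lemma A.2 gives a policy $\mu$ with $\mathbb E_\mu[\alpha_1-\lambda\alpha_2+z]=0$. The reward terms cancel, so $\alpha_1-\lambda\alpha_2=Du$ with $u=W_1-\lambda W_2$. Thus $u=z+\gamma P_\mu u$, and
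$$0\le u\le H\lambda(1-\lambda)c^2.$$
Since $u\ge0$, we have $\|Du\|=\|\gamma Pu-u\|\le\|u\|$. ∎

### A.1 Proof of Theorem 4.1(i)

*Uniqueness.* Let $\alpha_1,\alpha_2$ solve (5), with $\eta_1\le\eta_2$. Since $cH\le1$, Lemma A.3 gives
$$c=\|\alpha_1\|\le\lambda c+\lambda(1-\lambda)c=c\,[1-(1-\lambda)^2].$$
Hence $\lambda=1$, and the lemma then gives $\alpha_1=\alpha_2$.

*Existence.* Extend $g$ from $[-c,c]$ to a function $\tilde g$ on $\mathbb R$ by its tangent lines at $\pm c$. The slopes of $\tilde g$ lie between $k_-=(1-c)e^{-c}>0$ and $k_+=(1+c)e^c$. For $\eta\ge0$, consider
$$W\mapsto W+k_+^{-1}\,\mathbb E_{\pi'}\tilde g(\eta r+DW). \tag{6}$$
If two inputs differ by $u$, the outputs differ by
$$(1-k_+^{-1}\mathbb E_{\pi'}w)\,u+\gamma k_+^{-1}\,\mathbb E_{\pi'}[w\,Pu],$$
where $w\in[k_-,k_+]$ is a divided difference of $\tilde g$. So (6) is a contraction with modulus at most $1-(1-\gamma)k_-/k_+$.

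Let $W_\eta$ be its fixed point and put $\alpha^\eta=\eta r+DW_\eta$. Then $\mathbb E_{\pi'}\tilde g(\alpha^\eta)=0$ and $\alpha^0=0$. By Lemma A.2 and (1), for any $\eta,\eta'$ there is a policy $\mu$ with
$$\alpha^\eta-\alpha^{\eta'}=(\eta-\eta')A_\mu .$$
By (3), $\|\alpha^\eta\|$ is continuous in $\eta$ and is at least $\eta\underline\epsilon$. It therefore equals $c$ for some $\eta>0$. At that value $\tilde g(\alpha^\eta)=g(\alpha^\eta)$, so (5) holds. ∎

By uniqueness, $\|\alpha^\eta\|$ meets the level $c$ only once. The inverse can thus be computed by bisection on $\eta$, with (6) as the inner iteration.

### A.2 Proof of Theorem 4.1(ii)

Take a state $s$ and an absorbing state with zero reward, where all policies below are uniform. At $s$, the actions $+$ and $-$ stay at $s$ and pay $\pm1$. A third action exits to the absorbing state and pays $-\rho$, where $\rho>1$. Write
$$\pi(\text{exit}|s)=q,\qquad\pi(\pm|s)=(1-q)\frac{e^{\pm\theta}}{2\cosh\theta}.$$
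The advantages of $+$ and $-$ differ by $2$, so $\epsilon_\pi\ge1$. The update has the form
$$\theta'=F(\theta,q)=\theta+c/\epsilon_\pi,\qquad q'=q\,h(\theta,q),$$
where $F$ and $h$ are locally Lipschitz and $e^{-2c}\le h\le e^{2c}$.

At $q=0$ we have $V_\pi(s)=H\tanh\theta$. The advantages are $\pm1-\tanh\theta$ and $-\rho-H\tanh\theta$. For small $|\theta|$, it follows that
$$\epsilon_\pi=\rho+H\tanh\theta. \tag{7}$$

*Two positive policies.* Since $cH>1$, we may choose $1<\rho<\sqrt{cH}$. Then $\partial_\theta F(0,0)=1-cH/\rho^2<0$. With $\theta_-=-c-1$ and a small $\theta_+>0$, we obtain
$$F(0,0)>\max\{F(\theta_-,0),F(\theta_+,0)\}. \tag{8}$$

Fix a small $q'>0$. The map $q\mapsto q'/h(\theta,q)$ is a contraction of $[0,1/2]$, uniformly for $\theta\in[\theta_-,\theta_+]$. Its fixed point $q(\theta)$ is continuous and lies in $(0,e^{2c}q']$. All the policies $(\theta,q(\theta))$ have updated exit probability $q'$.

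For $q'$ small enough, (8) persists for the continuous function $\theta\mapsto F(\theta,q(\theta))$. That function therefore takes some value twice, giving two positive policies with the same update.

*A continuum of policies.* Now choose $\rho=\sqrt{cH}$ and $x_0=\rho/H$. The function
$$\phi(x)=x\,[\rho+H\tanh(x_0-x)]$$
has $\phi(x_0)=c$, $\phi'(x_0)=0$ and $\phi''(x_0)=-2H$. So it has a local maximum $c$ at $x_0$.

Take disjoint copies of the MDP indexed by $\xi\in[1,1+\delta]$, and multiply the rewards of copy $\xi$ by $\xi$. For $\eta\in[x_0/(1+\delta),x_0]$, let $\pi^\eta$ use $q=0$ and $\theta=x_0-\xi\eta$ in copy $\xi$. For small $\delta$, (7) gives
$$\eta\,\epsilon_{\pi^\eta}=\max_\xi\phi(\xi\eta)=c,$$
with the maximum attained at $\xi=x_0/\eta$. The step size of $\pi^\eta$ is therefore $\eta$. Its update has $q'=0$ and $\theta'=x_0$ in every copy, whatever the value of $\eta$. ∎

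### A.3 Proof of Theorem 4.2

If $c\le1$, two preimages with the same $\epsilon_\pi$ have the same $\eta$. Lemma A.3 with $\lambda=1$ shows that they coincide.

Let $c>1$. Fix $1<x_1<x_2\le c$, so that $g(x_1)/g(x_2)>1$, and put $\delta=(1-\gamma)(x_2-x_1)$. The ratio $g(y)/g(y+\delta)$ tends to infinity as $y\uparrow-\delta$. Its value at $y=-1$ tends to $1$ as $\gamma\to1$. For $\gamma$ near $1$, there are therefore $-1<y_1<y_2=y_1+\delta<0$ with
$$g(y_1)/g(x_1)=g(y_2)/g(x_2).$$

Let state $s$ have a staying action with reward $y_1$ and an exit action with reward $x_1$. The exit leads to an absorbing state $s'$, whose two actions pay $\pm c$. Define $\pi'$ by
$$\frac{\pi'(\text{exit}|s)}{\pi'(\text{stay}|s)}=-\frac{g(y_1)}{g(x_1)},\qquad \pi'(\pm|s')\propto e^{\pm c}.$$
Take $\alpha_1=r$ and $\alpha_2=r+DW$, where $W(s)=x_1-x_2$ and $W(s')=0$. At $s$, the function $\alpha_i$ equals $x_i$ on the exit and $y_i$ on the staying action.

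Both functions solve (5) with $\eta=1$. By Lemma A.1 they give preimages with $\epsilon_\pi=c$. These are distinct because $x_1-y_1\ne x_2-y_2$. ∎

## Appendix B. Proof of the Whole-Run Bounds

Write $V_j,Q_j,A_j,\epsilon_j$ for the quantities belonging to $\pi_j$. Define the state functions
$$\ell_j=\log\mathbb E_{\pi_j}e^{\eta_jA_j},\qquad b_k=\sum_{j<k}\ell_j .$$
Multiplying the updates gives $\pi_k=\pi_0\exp(t_kr-b_k+D\sum_{j<k}\eta_jV_j)$. By Section 3.3,
$$\pi_k=G_{t_kr-b_k}\pi_0. \tag{9}$$
By (4), both distances in Theorem 4.3 have the form $d(\sigma,G_{-b_k}\sigma)$, with $\sigma=\pi_0$ or $\sigma=G_{t_kr}\pi_0$. The task is therefore to estimate $b_k$.

**Lemma B.1.** *Let $Y$ have mean zero and take values in an interval of length $w$. Put $\psi(x)=\log\mathbb Ee^{xY}$. Then*
$$0\le\psi(1)\le\psi'(1)\le\frac{w^2}4,\qquad\Big|\psi(1)-\frac{\psi'(1)}2\Big|\le\frac w8\,\psi'(1).$$

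*Proof.* We have $\psi(0)=\psi'(0)=0$. The derivatives $\psi''$ and $\psi'''$ are central moments under a tilted law, so $0\le\psi''\le w^2/4$ and $|\psi'''|\le w\psi''$. This gives the first claim. The second follows from
$$\psi(1)-\tfrac12\psi'(1)=-\tfrac12\int_0^1x(1-x)\psi'''(x)\,dx.\qquad∎$$

**Lemma B.2.** *For every $k$, we have $0\le b_k\le cH\min\{2,(1+c)^2\log2\}$.*

*Proof.* Put $h_j=\mathbb E_{\pi_{j+1}}A_j$. Apply Lemma B.1 to $Y=\eta_jA_j$ under $\pi_j$, with $w=2c$ and $\psi'(1)=\eta_jh_j$. This gives
$$0\le h_j\le c\epsilon_j,\qquad0\le\ell_j\le\min\{1,\tfrac{1+c}2\}\,\eta_jh_j.$$
By (2), $h_j\le V_{j+1}-V_j\le cH\epsilon_j$.

Fix a state $s$ and let $v_j=V_j(s)$, a nondecreasing sequence. Then
$$b_k(s)\le c\min\{1,\tfrac{1+c}2\}\,\Sigma,\qquad\Sigma=\sum_{j<k}\frac{v_{j+1}-v_j}{\epsilon_j}.$$
We may assume $v_k>v_0$. Define $R(v)=\max\{v-v_0,\ v_k-v\}$. Comparing $\pi_j$ with both $\pi_0$ and $\pi_k$ in (2) gives $R(v_j)\le H\epsilon_j$. Since $R\ge(v_k-v_0)/2$, we get $\Sigma\le2H$.

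For $v\in[v_j,v_{j+1}]$, we also have $R(v)\le R(v_j)+v_{j+1}-v_j\le(1+c)H\epsilon_j$. Therefore
$$\Sigma\le(1+c)H\int_{v_0}^{v_k}\frac{dv}{R(v)}=2(1+c)H\log2 .$$
The two bounds on $\Sigma$ give the claim. ∎

### B.1 Upper Bound

The soft value of $G_{-b_k}\sigma$ satisfies
$$U=-b_k+\log\mathbb E_\sigma e^{\gamma PU}, \tag{10}$$
so $-H\|b_k\|\le U\le0$. In $\log(G_{-b_k}\sigma/\sigma)=-b_k+\gamma PU-U$, only $\gamma PU$ depends on the action. Hence $d(\sigma,G_{-b_k}\sigma)\le\gamma H\|b_k\|$, and Lemma B.2 completes the proof. ∎

### B.2 Lower Bound

The construction has integer parameters $n,m$ and a real parameter $\Lambda$. We let $\Lambda\to\infty$, then $m\to\infty$, then $n\to\infty$. Constants in $O(1/m)$ depend only on $c$ and $\gamma$.

**i) The MDP.** Let $N=2^nm$ and $X=\{0,1/N,\dots,1\}$. For $0\le i\le n$, put $\delta_i=2^i/N\le1/m$.

A *grid state* of level $i$ is a pair $(i,\Gamma)$, where $\Gamma$ is a congruence class of $X$ modulo $\delta_i$. Its actions are the points $x\in\Gamma$. Action $x$ pays $x$ and leads to the state of level $\min\{i+1,n\}$ whose class contains $x$. Action sets thus shrink along a trajectory, and states of level $n$ are absorbing.

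One further state $o$ has two actions with zero reward. They lead to
$$s_L=(0,X)\qquad\text{and}\qquad s_R=(n,\{0,1/m,\dots,1\}).$$
A common action set can be obtained by duplicating actions and splitting their probabilities.

Let $\nu$ be the uniform policy and take $\pi_0=G_{-\Lambda r^2/2}\,\nu$. Put $\tau_j=t_j/\Lambda$, and let $k$ be the first index with $\tau_k\ge1$. The MDP does not depend on $\Lambda$. By (3), $k=O(\Lambda)$ and the increments of $\tau_j$ are $O(1/\Lambda)$.

Call a quantity *negligible* if it is exponentially small in $\Lambda$, uniformly in $j<k$, for fixed $c,\gamma,n,m$. A sum of $k$ negligible terms tends to zero.

**ii) Concentration of the iterates.** The grid states form a closed set, and adding a constant to their rewards does not change a soft-optimal policy there. By (4) and (9), $\pi_j=G_f\nu$ on these states, with
$$f(s,x)=-\tfrac\Lambda2(x-\tau_j)^2-b_j(s).$$
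Let $U^0(i,\Gamma)=-\frac{H\Lambda}2\operatorname{dist}(\tau_j,\Gamma)^2$. Because action sets shrink, at $s=(i,\Gamma)$ we have
$$(f+DU^0)(s,x)\le-b_j(s)-\tfrac\Lambda2\big[(x-\tau_j)^2-\operatorname{dist}(\tau_j,\Gamma)^2\big],$$
with equality at a point of $\Gamma$ nearest to $\tau_j$.

By Lemma B.2, the soft Bellman operator thus moves $U^0$ by at most $2cH+\log|X|$. The soft value is within $H(2cH+\log|X|)$ of $U^0$. Hence
$$\pi_j(x|s)\le K\exp\Big(-\tfrac\Lambda2\big[(x-\tau_j)^2-\operatorname{dist}(\tau_j,\Gamma)^2\big]\Big), \tag{11}$$
where $K$ is independent of $\Lambda$ and $j$.

For $j<k$ we have $\operatorname{dist}(\tau_j,\Gamma)\le1/m$, so actions farther than $2/m$ from $\tau_j$ have negligible probability. For large $\Lambda$, every grid state then has
$$V_j(s)=H\tau_j+O(1/m),\qquad A_j(s,x)=x-\tau_j+O(1/m).$$
The advantages at $o$ are $O(1/m)$. Since $s_L$ offers both actions $0$ and $1$,
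$$\epsilon_j=\max\{\tau_j,1-\tau_j\}+O(1/m). \tag{12}$$

**iii) The penalty at a grid state.** Fix $s=(i,\Gamma)$ and write $\delta=\delta_i$. For adjacent points $x$ and $x'=x+\delta$ of $\Gamma$, with midpoint $y$, call $\{j:|\tau_j-y|\le\delta/4\}$ the *window* of $y$.

Outside all windows, (11) shows that $\pi_j(\cdot|s)$ is a point mass up to a negligible error. For fixed $Q_j$, the expression $\ell_j=\log\mathbb E_{\pi_j}e^{\eta_jQ_j}-\eta_j\mathbb E_{\pi_j}Q_j$ is Lipschitz in the action distribution and vanishes at point masses. So $\ell_j(s)$ is negligible there.

Inside the window of $y$, all but negligible mass lies on $\{x,x'\}$. There are two cases.

- Suppose $i<n$. Every later state reached by repeating $x$ has spacing at least $2\delta$. There, $x$ is within $3\delta/4$ of $\tau_j$, and all other actions are at least $5\delta/4$ away. By (11), $Q_j(s,x)=Hx$ up to a negligible error. Likewise, $Q_j(s,x')=Hx'$.
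- Suppose $i=n$. Both actions return to $s$, so their $Q$-values differ by $\delta$.

The gap between the two $Q$-values is therefore $H_i\delta$ up to a negligible error, where $H_i=H$ for $i<n$ and $H_n=1$.

Let $p_j=\pi_j(x'|s)$. Up to negligible errors, $\ell_j(s)$ and $p_{j+1}$ are those of a two-action update with probabilities $(1-p_j,p_j)$ and this gap. For that update, Lemma B.1 applies with
$$w=\eta_jH_i\delta=O(1/m),\qquad \psi'(1)=\eta_jH_i\delta\,(p_{j+1}-p_j).$$
Together with (12), this gives
$$\ell_j(s)=\big(1+O(1/m)\big)\frac{cH_i\delta}{2\max\{y,1-y\}}\,(p_{j+1}-p_j)+\text{negligible}.$$

The increments $p_{j+1}-p_j$ are nonnegative up to negligible errors. By (11), $p_j$ is negligible at the first index of the window, and $1-p_j$ is negligible at the first index after it. The increments therefore sum to $1-o(1)$.

Summing over midpoints gives a Riemann sum for $\int_0^1\frac{dy}{2\max\{y,1-y\}}=\log2$. For large $\Lambda$, we conclude that
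$$b_k(i,\Gamma)=cH_i\log2+O(1/m). \tag{13}$$

**iv) The discrepancy at $o$.** Let $\sigma$ be any strictly positive policy, and let $U$ solve (10). Since $s_R$ is absorbing,
$$U(s_R)=-Hb_k(s_R)=-cH\log2+O(1/m).$$
We also have $U\le0$ and $U(s)\le-b_k(s)+\gamma\max_aPU(s,a)$. Iterating this through the first $n$ levels and using (13) yields
$$U(s_L)\le-(1-\gamma^n)\,cH^2\log2+O(1/m).$$
Comparing the two actions at $o$,
$$d(\sigma,G_{-b_k}\sigma)\ge\gamma[U(s_R)-U(s_L)]\ge\gamma cH\big[(1-\gamma^n)H-1\big]\log2-O(1/m).$$
Since $H-1=\gamma H$, the right-hand side tends to $\gamma^2cH^2\log2$. ∎

## Appendix C. Proof of the Change of Coordinates

Identify a strictly positive policy with its logits $\theta=\log\pi$, taken modulo state functions. These form a finite-dimensional space with the norm $|\theta-\theta'|=d(\pi,\pi')$. In these coordinates,
$$T_c\theta=\theta+\alpha(\theta),\qquad B\theta=\theta+\alpha^*,$$
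where $\alpha(\theta)=\alpha_\pi$. Let $\zeta(\theta)$ be the largest probability, over states, of choosing a suboptimal action. Below, $K$ and $\kappa$ denote positive constants depending only on the MDP and $c$.

**Lemma C.1.** *Let $p(\theta)=1-\zeta(\theta)>0$. Then:*

1. $|\alpha(\theta)-\alpha^*|\le K\zeta(\theta)$.
2. *If $|\theta'-\theta|\le1$, then $|\alpha(\theta')-\alpha(\theta)|\le K\zeta(\theta)\,|\theta'-\theta|$.*
3. *For $k\ge0$, $\ \zeta(T_c^k\theta)\le Kp(\theta)^{-H}e^{-\kappa k}\zeta(\theta)$.*

*Proof.* The normalization $A\mapsto cA/\|A\|$ is Lipschitz on $\{\|A\|\ge\underline\epsilon\}$. By (2), $\|V_\pi-V^*\|\le H\overline\epsilon\,\zeta(\theta)$. Thus $\|A_\pi-A^*\|\le K\zeta(\theta)$, which proves part 1.

Since $A^*$ vanishes on optimal actions, it also follows that $\mathbb E_\pi|A_\pi|\le K\zeta(\theta)$. If $|\theta'-\theta|\le1$, then $\|\pi'/\pi-1\|\le2|\theta'-\theta|$. Part 2 now follows from (2) and the identity
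$$\mathbb E_{\pi'}A_\pi=\mathbb E_\pi[(\pi'/\pi-1)A_\pi].$$

For part 3, (4) and (9) give $\pi_k=\pi_0e^{t_kA^*-b_k+DU}$, where $U$ is the corresponding soft value. Since $A^*\le0\le b_k$, we have $U\le0$. Keeping only optimal actions in the soft Bellman equation and using Lemma B.2 gives
$$\min U\ge\log p(\theta)-2cH+\gamma\min U.$$
Hence $\pi_k\le e^{2cH^2}p(\theta)^{-H}\pi_0e^{t_kA^*}$. Finally, $t_k\ge kc/\overline\epsilon$, and $A^*$ is bounded away from zero on the finitely many suboptimal actions. ∎

*Proof of Theorem 4.4.* By parts 1 and 3 of the lemma,
$$\Omega\theta=\lim_{k\to\infty}(T_c^k\theta-k\alpha^*)=\theta+\sum_{k\ge0}\big[\alpha(T_c^k\theta)-\alpha^*\big]$$
converges locally uniformly. So $\Omega$ is continuous and $\Omega T_c=B\Omega$. Moreover,
$$T_c^k\theta-T_c^k\theta'\to\Omega\theta-\Omega\theta', \tag{14}$$
and
$$|\Omega\theta-\theta|\le K\zeta(\theta)\quad\text{whenever }\zeta(\theta)\le\tfrac12. \tag{15}$$

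*Injectivity.* Suppose $\Omega\theta=\Omega\theta'$, and let $\theta_k,\theta'_k$ be the two runs. By (14), their distance tends to zero. For all $k$ from some $k_0$ on, part 2 gives
$$|\theta_{k+1}-\theta'_{k+1}|\ge(1-K\zeta(\theta_k))\,|\theta_k-\theta'_k|,$$
with every factor at least $1/2$. By part 3, the infinite product of these factors is positive. The distance can therefore tend to zero only if $\theta_{k_0}=\theta'_{k_0}$. Theorem 4.1 then gives $\theta=\theta'$.

*Surjectivity.* Given $\omega$, put $\omega_k=\omega+k\alpha^*$. Then $\zeta(\omega_k)\to0$, and $\zeta\le e\,\zeta(\omega_k)$ on the closed unit ball around $\omega_k$. For large $k$, (15) shows that
$$\theta\mapsto\omega_k-(\Omega\theta-\theta)$$
maps this ball into itself. Brouwer's theorem gives a point with $\Omega\theta=\omega_k$. By Theorem 4.1, the policy $T_c^{-k}\theta$ exists and is strictly positive. It satisfies $\Omega T_c^{-k}\theta=\omega$.

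Thus $\Omega$ is a continuous bijection of a finite-dimensional real vector space. By invariance of domain it is a homeomorphism. The formula for $T_c^k$ follows from $\Omega T_c=B\Omega$, and the limit of the distances follows from (14). ∎
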